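\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,appendix}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sj}{\sum_{j=1}^{m}}
\newcommand{\nm}[1]{[\![#1]\!]}

\begin{document}

\title{Square-Root Regret for Model-Free Learning of Multi-Dimensional
Indefinite Linear--Quadratic Controls with Random Coefficients}
\author{Claude}
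\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study episodic reinforcement learning (RL) for continuous-time indefinite
linear--quadratic (LQ) control. The state has any dimension, the volatilities
depend on states and controls, and all coefficients are unknown bounded random
processes. The agent has no class of models. It has only a class $\F$ of
actor--critic pairs, one of which approximates the optimal pair. Under strong
regularity of the problem and a condition on the initial state or on the control
noise, we prove that a suitably weighted off-policy actor--critic update is
strongly monotone. When $\F$ contains the optimal pair, this gives regret
$O(\sqrt{N\log|\F|})$ over $N$ episodes if the coefficients are independent of the
driving Brownian motion, and the same bound up to a factor $N^{o(1)}$ otherwise.
The class need not be linear or closed under policy evaluation or improvement.
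For linear classes, an incremental algorithm attains the analogous bound. Its
regret is $O(\sqrt{N\log N})$ for constant coefficients in every dimension, whereas
the known model-free bound is of order $N^{3/4}$ and requires a scalar state. For
coefficients of smoothness $s$ in time its regret is $O(N^{\frac{2s+1}{4s+1}})$.
Lower bounds show that this rate and the rate $\sqrt{N\log|\F|}$ are optimal up to
logarithms, whatever the exploration mechanism.
\end{abstract}

\section{Introduction}

When the control enters the volatility of a linear system, a quadratic control
problem can be well posed although control is free or even rewarded. This
observation of \cite{CLZ} started the theory of indefinite stochastic
linear--quadratic (LQ) control, which includes mean--variance portfolio selection
\cite{YZ}. With known coefficients the problem is governed by a Riccati equation.
With random coefficients, such as those driven by market factors or regimes, that
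equation is a matrix-valued backward stochastic differential equation
\cite{Bismut}. It was solved for definite costs in \cite{Tang}. Indefinite costs
were treated under uniform convexity in \cite{SLY} for deterministic coefficients
and in \cite{SXY} for random ones.

In practice the coefficients are unknown. The continuous-time reinforcement
learning (RL) theory of \cite{WZZ,JZpe,JZpg,JZq} aims to bypass both the model and
the Riccati equation, by fitting a value function (the critic) and a policy (the
actor) directly to data. Guarantees for this approach are scarce when the
volatility is controlled. The LQ regret bounds in \cite{Basei,STZ} estimate a
finite-dimensional model with uncontrolled noise. The policy gradient theory in
\cite{GRZ} covers multi-dimensional indefinite problems, but uses exact gradients
and deterministic coefficients. For convergence and regret results on other
classes of diffusions, see \cite{TZ,MWZZ,BHX}.

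The works closest to ours are \cite{HJZ,HZ}. They prove model-free regret bounds of
order $N^{3/4}$, up to logarithms, for a scalar state, constant coefficients and no
running control cost. The recent constrained extension \cite{WPLW} also has a
scalar state. In \cite{HJZ,HZ} the Riccati solution cancels from the optimal gain,
so the critic need not be learned. This cancellation fails in higher dimensions,
and \cite{HZ} leaves that case open. It also asks whether data-driven exploration
can improve the regret bound.

Three difficulties arise once the critic matters. First, errors of the actor and
of the critic feed into each other. Second, policies with different volatilities
induce mutually singular laws, so importance sampling cannot transfer data between
them. Third, a class that represents the optimal value function need not represent
the value function of any other policy. For general Markov decision processes,
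such realizability and good coverage of the data do not suffice for off-policy
learning \cite{FKSX}.

This paper overcomes these difficulties in any dimension and for random
coefficients, under the two assumptions of Section~\ref{sec_form}. We construct an
observable actor--critic signal whose mean is strongly monotone on the whole set of
bounded regular pairs (Theorem~\ref{thm_mono}). The regret therefore depends on the
complexity of the actor--critic class and not on that of the environment. It is of
order $\sqrt{N\log|\F|}$ for an arbitrary finite class $\F$
(Theorem~\ref{thm_tour}), and of order $\sqrt{Nk}$ for an incremental algorithm
with $k$ linear features (Theorem~\ref{thm_sa}). Both bounds carry an approximation
term, and a factor $N^{o(1)}$ if the coefficients depend on the Brownian motion.
Corollary~\ref{cor} applies them to the multi-dimensional problem of \cite{HZ}.
For the second question of \cite{HZ} we obtain two answers in our setting.
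Data-driven stopping of exploration gives much smaller regret when the optimal pair
is separated from the other candidates (Theorem~\ref{thm_tour}(b)). In the worst
case, no exploration mechanism gains more than logarithmic factors
(Theorem~\ref{thm_low}). To our knowledge, these are the first model-free regret
bounds for indefinite LQ control with random coefficients.

Several ingredients come from earlier work. The signal is a martingale
orthogonality condition in the sense of \cite{JZpe,JZpg}. Monotonicity of on-policy
temporal differences goes back to \cite{TVR}, and \cite{Mou} exploits ellipticity
for value function approximation in continuous time. Our exponential time weight is
the one used for backward equations \cite{EPQ}. Polynomial kernels for estimating
derivatives appear in \cite{PT}, and tournaments under realizability appear in
\cite{XJ}. Our tournament follows the $\rho$-estimators of \cite{BBS}, with the
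truncation of \cite{Catoni}. The lower bound adapts the argument of \cite{SF}. The
main new step is to weight the temporal differences by $|x|^{-d-4}$, where $d$ is
the dimension of the state. This weight cancels the distortion of directions caused
by the unknown random flow, so that one trajectory tests the entire critic matrix
with uniform constants.

Section~\ref{sec_form} formulates the problem, and Section~\ref{sec_expl}
introduces the exploration scheme and the signal. The algorithms are given in
Section~\ref{sec_alg} and analyzed in Section~\ref{sec_reg}. Section~\ref{sec_con}
concludes, and the appendices contain the remaining proofs.

\section{Problem Formulation and Preliminaries}\label{sec_form}

\subsection{Stochastic LQ Control: Classical Setting}

Let $W$ be an $m$-dimensional Brownian motion with respect to a filtration
$(\g_t)_{0\le t\le T}$ satisfying the usual conditions. The state $x_t\in\R^d$ and
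the control $u_t\in\R^l$ obey
\begin{equation}\label{eq_dyn}
\dd x_t=(A_tx_t+B_tu_t)\dd t+\Sj(C^j_tx_t+D^j_tu_t)\dd W^j_t .
\end{equation}
The cost to be minimized is
\[
J(u)=\E\Big[\int_0^Tr_t(x_t,u_t)\dd t+x_T^\top Hx_T\Big],\qquad
r_t(x,u)=x^\top Q_tx+2u^\top S_tx+u^\top R_tu .
\]
The coefficients are progressively measurable, $H$ is $\g_T$-measurable, and all of
them are bounded by a constant $L\ge1$ in the Frobenius norm $|\cdot|$. The matrices
$Q,R,H$ are symmetric and may have any sign. Admissible controls are square
integrable and progressively measurable for $(\g_t)$ enlarged by $x_0$ and by
independent randomization.

A \emph{regular pair} $f=(P,K)$ consists of a predictable $l\times d$ matrix process
$K$ (the actor) and a symmetric $d\times d$ matrix semimartingale $P$ (the critic),
such that $\dd P_t=\dot P_t\dd t+\dd M_t$ for a martingale $M$ and
\[
|K|,\ |P|,\ |\dot P|\le L,\qquad \sum_{a,b}\dd\langle M^{ab}\rangle_t\le L^2\dd t .
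\]
The martingale may jump. Regular pairs form a convex set. We put
$\Lambda^j=\dd\langle M,W^j\rangle/\dd t$, so that $|\Lambda|\le L$. By It\^o's
formula, the process
\[
Y^P_t=x_t^\top P_tx_t+\int_0^tr_s(x_s,u_s)\dd s
\]
has drift $q^P_t(x_t,u_t)$, where, with $\sigma^j=C^jx+D^ju$,
\begin{equation}\label{eq_q}
q^P(x,u)=x^\top\dot Px+2x^\top P(Ax+Bu)
+\Sj\big[(\sigma^j)^\top P\sigma^j+2x^\top\Lambda^j\sigma^j\big]+r(x,u).
\end{equation}

\begin{assumption}[Strong regularity]\label{as_reg}
There is a regular pair $f^*=(P^*,K^*)$ with $P^*_T=H$ and
\begin{equation}\label{eq_ric}
q^{P^*}(x,u)=(u-K^*x)^\top\Rr^*(u-K^*x),\qquad
\Rr^*:=R+\Sj(D^j)^\top P^*D^j\succeq L^{-1}I .
\end{equation}
\end{assumption}

Identity \eqref{eq_ric} is the stochastic Riccati equation in completed-square form.
For deterministic coefficients, Assumption~\ref{as_reg} holds for some $L$ exactly
when the cost is uniformly convex in the control \cite{SLY}. An example is $R=0$,
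$S=0$, $Q\succeq0$, $H\succ0$ with $\sum_j(D^j)^\top D^j$ uniformly positive definite
\cite[Chapter~6]{YZ}. For random coefficients in a Brownian filtration, uniform
convexity gives \eqref{eq_ric} with a bounded $P^*$ \cite{SXY}, and the other bounds
on $f^*$ are an additional hypothesis.

For an admissible control, the square root of the predictable quadratic variation of
$Y^{P^*}$ is integrable. Its local martingale part is therefore a martingale, and
with $J^*=\E[x_0^\top P^*_0x_0]$ we get
\begin{equation}\label{eq_gap}
J(u)-J^*=\E\int_0^T(u_t-K^*_tx_t)^\top\Rr^*_t(u_t-K^*_tx_t)\dd t .
\end{equation}
Thus $J^*$ is the optimal cost. We write $J(K)$ for the cost of the feedback $u=Kx$.

\begin{assumption}[Initial state]\label{as_init}
The initial state is independent of $\g_T$ and $\E|x_0|^2\le L^2$. In addition, one
of the following holds.
\begin{itemize}
\item[(a)] $x_0\ne0$ almost surely, and $\pm x_0/|x_0|$, with an independent fair
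sign, has a density between $1/L$ and $L$ with respect to the uniform probability
$\varsigma$ on the unit sphere.
\item[(b)] $|x_0|\le L$ and $\sum_jD^j(D^j)^\top\succeq L^{-1}I$.
\end{itemize}
\end{assumption}

Case (a) covers nondegenerate Gaussian initial states and allows any degeneracy of
the noise. Case (b) covers fixed initial states, including $x_0=0$. The problem of
\cite{HJZ,HZ} satisfies both assumptions whenever its terminal weight is positive.

\subsection{Stochastic LQ Control: RL Setting}

The agent plays $N\ge2$ episodes, each with an independent copy of the environment.
It observes the state path, the running and terminal costs, and a $(\g_t)$-adapted
process $y$ of side information. It knows $L$ and which case of
Assumption~\ref{as_init} holds. It knows neither the coefficients nor the law of $y$.
If $u^n$ is its control in episode $n$, its regret is
\[
\Reg(N)=\sum_{n=1}^N\big(J(u^n)-J^*\big),
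\]
where $J$ also averages over the earlier episodes.

A \emph{candidate} is a regular pair given by known nonanticipative functionals of
$y$, with a left-continuous actor that has right limits. For example, let $y$ be an
It\^o process with bounded coefficients. Then functions of $(t,y_t)$ that are bounded
together with their derivatives up to order two give candidates, for a suitable $L$.
For a pair of processes $g=(U,G)$ and a regular pair $f=(P,K)$, define
\begin{equation}\label{eq_norm}
\begin{aligned}
\|g\|^2&=\E\Big[|U_T|^2+\int_0^T\big(|U_t|^2+|G_t|^2\big)\dd t\Big],\\
\varepsilon(f)^2&=\|f-f^*\|^2+\E\int_0^T\big(|\dot P_t-\dot P^*_t|^2
+|\Lambda_t-\Lambda^*_t|^2\big)\dd t .
\end{aligned}
\end{equation}
The approximation error of a class $\F$ of candidates is
$\varepsilon=\inf_{f\in\F}\varepsilon(f)$.

We call the environment \emph{independent} if $(\g_t)$ is generated by $W$ and by a
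filtration $(\mathcal E_t)$ independent of $W$, to which the coefficients, $f^*$ and
$y$ are adapted. Deterministic coefficients and exogenous regime switching are
examples. Throughout, $c$ denotes positive constants that depend only on
$(L,T,d,l,m)$ and may change from line to line.

\section{Exploration and the Actor--Critic Signal}\label{sec_expl}

\subsection{Exploratory Episodes}

An exploratory episode has two phases.

\paragraph{Start-up}
In case (a) of Assumption~\ref{as_init}, set $t_0=0$. In case (b), set $t_0=T/N$ and
divide $[0,t_0]$ into $N$ equal intervals. On the $i$-th interval apply
$u=t_0^{-1/2}\zeta_i$, where the $\zeta_i$ are independent standard Gaussian vectors.

\paragraph{Random gains}
Divide $(t_0,T]$ into $N^2$ equal left-open intervals. On each of them draw an
independent matrix uniformly from $\{-1,0,1\}^{l\times d}$. Denote the resulting step
process by $\Xi_t$ and apply $u_t=\Xi_tx_t$.

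\medskip
The purpose of the start-up is expressed by the next lemma, which is proved in
Appendix~\ref{app_start}.

\begin{lemma}\label{lem_start}
There is an event $\Omega_0\in\g_{t_0}$ with $\p(\Omega_0^c)\le c/N$ on which the
conditional law of $\pm x_{t_0}/|x_{t_0}|$ given $\g_T$ has a $\varsigma$-density
between $1/c$ and $c$. Moreover, an exploratory episode satisfies $J(u)-J^*\le c$.
\end{lemma}

When processing an exploratory episode, we divide the state and the control by
$|x_{t_0}|$ and the costs by $|x_{t_0}|^2$. By homogeneity the equations are
unchanged, and \emph{from now on $|x_{t_0}|=1$}. If $x_{t_0}=0$, which almost surely
does not happen on $\Omega_0$, the signal below is set to zero.

\subsection{The Signal}

Although importance weights are unavailable, $q^P(x,\Xi x)$ is a polynomial of degree
at most two in $\Xi$, and polynomials can be extrapolated. Such a polynomial vanishes
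on $\{-1,0,1\}^{l\times d}$ only if it is zero. Hence these polynomials have an
orthonormal basis $(p_i)$ for the law of $\Xi_t$. The kernel
$\rho(\Xi,K)=\sum_ip_i(\Xi)p_i(K)$ satisfies, for every such polynomial $p$,
\begin{equation}\label{eq_ker}
\E[\rho(\Xi_t,K)p(\Xi_t)]=p(K),\qquad
\E\big[\partial_K\rho(\Xi_t,K)[G]\,p(\Xi_t)\big]=\partial p(K)[G],
\end{equation}
where $[G]$ indicates the derivative in the direction $G$.

Fix $\beta>0$ and $\kappa\in(0,1]$, and set
\[
w_t=e^{\beta t}|x_t|^{-d-4}.
\]
A \emph{direction} is a bounded pair $g=(U,G)$ with $U$ symmetric, adapted and
c\`adl\`ag, and $G$ predictable. For a regular pair $f=(P,K)$, the signal in the
direction $g$ is
\begin{equation}\label{eq_Z}
\begin{aligned}
Z(f;g)={}&\int_{t_0}^Tw_t\Big\{\kappa|x_t|^2\,\partial_K\rho(\Xi_t,K_t)[G_t]
-\rho(\Xi_t,K_t)\,x_t^\top U_{t-}x_t\Big\}\dd Y^P_t\\
&+w_T\,(x_T^\top U_Tx_T)\,(x_T^\top P_Tx_T-x_T^\top Hx_T).
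\end{aligned}
\end{equation}
The first term in braces is a policy gradient for the actor, and the second is an
off-policy temporal difference for the critic. The signal is linear in $g$. If $f$ is
a candidate and $g$ is a known functional of $y$ with the same path regularity, then
the signal is a function of the observed data, the integral being a pathwise limit of
sums \cite{Kar}. In particular, neither $\dot P$ nor $\Lambda$ is needed to compute it.

\section{Two Model-Free Algorithms}\label{sec_alg}

Both algorithms use the hyperparameters $\beta,\kappa,\ell$ supplied by
Theorem~\ref{thm_mono} below.

\subsection{General Classes}

Let $\F$ be a finite class of at least two candidates. Two candidates are compared by
evaluating the signal at their midpoint in the direction of their difference. To
handle heavy tails we use the odd function
$\chi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$. It satisfies
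\begin{equation}\label{eq_chi}
e^{\chi(z)}\le1+z+z^2/2,\qquad z\in\R,
\end{equation}
because $(1+z+z^2/2)(1-z+z^2/2)=1+z^4/4$. The scores $\Sc_n(f,f')$ below are
antisymmetric, and a large score is evidence against $f$.

\begin{algorithm}[H]
\caption{Actor--Critic Tournament with Data-Driven Stopping}\label{alg_tour}
\begin{algorithmic}
\STATE Set $\bar n=\min\{N,\lceil\sqrt{N\log|\F|}\rceil\}$ and $\Sc_0\equiv0$.
\FOR{$n=1$ to $\bar n$}
\STATE Run an exploratory episode, with signal $Z_n$.
\STATE For all $f,f'\in\F$, set
$\Sc_n(f,f')=\Sc_{n-1}(f,f')+\chi\big(\frac1{2\ell^2}Z_n(\frac{f+f'}2;f-f')\big)$.
\STATE Exit if some $f$ has $\Sc_n(f',f)\ge\log(N|\F|)$ for all $f'\ne f$.
\ENDFOR
\STATE Choose $\hat f=(\hat P,\hat K)\in\F$ minimizing $\max_{f'\in\F}\Sc_n(\hat f,f')$.
\STATE Apply $u=\hat Kx$ in all remaining episodes.
\end{algorithmic}
\end{algorithm}

\subsection{Linear Classes}

Let $f_\theta=\sum_{i=1}^k\theta_ig_i$, where the features $g_i$ are known functionals
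of $y$ with the path regularity of candidates. Let $\Theta\subset\R^k$ be a compact
convex set such that $f_\theta$ is a candidate for all $\theta\in\Theta$. We assume
that the features are bounded by $LN$ and that
\begin{equation}\label{eq_gram}
L^{-1}|\theta|^2\le\|f_\theta\|^2\le L|\theta|^2,\qquad\theta\in\R^k .
\end{equation}
Each update below needs $k$ integrals and one convex projection.

\begin{algorithm}[H]
\caption{Incremental Actor--Critic}\label{alg_sa}
\begin{algorithmic}
\STATE Set $\bar n=\min\{N,\lceil\sqrt{Nk}\rceil\}$ and choose any $\theta^1\in\Theta$.
\FOR{$n=1$ to $\bar n$}
\STATE Run an exploratory episode, with signal $Z_n$.
\STATE Set $\theta^{n+1}=\operatorname{proj}_\Theta\big(\theta^n-\frac{L\ell}{n+1}
(Z_n(f_{\theta^n};g_i))_{i\le k}\big)$.
\ENDFOR
\STATE Apply the actor of $f_{\theta^{\bar n+1}}$ in all remaining episodes.
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec_reg}

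Assumptions~\ref{as_reg} and~\ref{as_init} are in force throughout this section.

\subsection{Strong Monotonicity of the Signal}

\begin{theorem}\label{thm_mono}
There are $\beta$ and $\kappa$, depending only on $(L,T,d,l,m)$, and a number $\ell\ge1$
of the form
\[
\ell=c\,e^{c\sqrt{\log N}}\quad\text{in general},\qquad
\ell=c\quad\text{in independent environments},
\]
such that the following hold for all regular pairs $f=(P,K)$ and $f'$.
\begin{itemize}
\item[(a)] $\E Z(f;f-f')\ge\ell^{-1}\|f-f'\|^2-\ell\big(\varepsilon(f')^2+N^{-1}\big)$.
\item[(b)] $\E Z(f;g)^2\le\ell\big(\|g\|^2+N^{-1}\big)$ for every direction $g$ bounded
by $LN$. In independent environments $g$ is taken to be $(\mathcal E_t)$-adapted, as
are $f$ and $f'$ in all three parts.
\item[(c)] $J(K)-J^*\le\ell\big(\|f-f^*\|^2+N^{-1}\big)$.
\end{itemize}
\end{theorem}

Part (a) is global. From any regular pair, a step against the signal moves on average
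towards every good approximation of $f^*$. The proof has four steps. We first
establish two facts about weights, and then compute the mean of the signal. The third
step is an energy estimate, and the last removes the weights.

\subsubsection{Two Facts about Weights}

In an exploratory episode $x_t=\Phi_tx_{t_0}$ for $t\ge t_0$, where $\Phi$ is the
fundamental matrix of \eqref{eq_dyn} with $u=\Xi x$. It is measurable with respect to
$\mathcal H=\g_T\vee\sigma(\Xi)$. Let $\mathcal I$ be the $\sigma$-field generated by
$\g_{t_0}$, $x_0$, $\zeta$ and $\Xi$. By It\^o's formula, $\log|x_t|$ and
$\log\det\Phi_t$ have drifts and volatilities bounded by $c$. Therefore
\begin{equation}\label{eq_mom}
\E\big[|x_t|^p+(\det\Phi_t)^p\,\big|\,\mathcal I\big]\le e^{c(1+p^2)},\qquad p\in\R .
\end{equation}
In independent environments, \eqref{eq_mom} also holds given
$\mathcal I\vee\mathcal E_T$. Write $\E_0[\,\cdot\,]=\E[\one_{\Omega_0}\,\cdot\,]$ and
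\[
\mu_t=\one_{\Omega_0}\,e^{\beta t}/\det\Phi_t .
\]

\begin{lemma}\label{lem_jac}
Let $F\ge0$ be an $\mathcal H$-measurable random even function on the unit sphere.
Then, with $c$ independent of $\beta$,
\[
c^{-1}\,\E\Big[\mu_t\int F\dd\varsigma\Big]\le
\E_0\big[e^{\beta t}|x_t|^{-d}F(x_t/|x_t|)\big]\le
c\,\E\Big[\mu_t\int F\dd\varsigma\Big].
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be invertible. Integrate $F(\Phi x/|\Phi x|)\one_{\{|\Phi x|\le1\}}$ over
$x\in\R^d$, once in polar coordinates and once by the substitution $z=\Phi x$. This
gives the classical identity
\[
\int F\Big(\frac{\Phi e}{|\Phi e|}\Big)|\Phi e|^{-d}\,\varsigma(\dd e)
=\frac1{|\det\Phi|}\int F\dd\varsigma .
\]
Now condition on $\mathcal H$ and apply Lemma~\ref{lem_start}. The lemma applies
because $\Xi$ is independent of $(x_{t_0},\g_T)$ and the integrand is even.
\end{proof}

We use Lemma~\ref{lem_jac} with constant $F$ for upper bounds. For lower bounds we
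combine it with
\begin{equation}\label{eq_sph}
\int(e^\top Ue)^2\varsigma(\dd e)=\frac{(\operatorname{tr}U)^2+2|U|^2}{d(d+2)},\qquad
\int|Ge|^2\varsigma(\dd e)=\frac{|G|^2}d ,
\end{equation}
where $U$ is symmetric. The same scalar weight $\mu_t$ appears in both bounds, and this
is the reason for the exponent $d+4$. With another exponent the two bounds would
differ by a power of the condition number of $\Phi_t$, which is unbounded.

\begin{lemma}\label{lem_weight}
Let $\Upsilon>0$ satisfy $\E\Upsilon^p\le e^{cp^2}$ for all $p\ge1$. There is
$\ell_0=e^{c'\sqrt{\log N}}$ such that every random variable $X$ with $0\le X\le b$
satisfies
\[
\E[\Upsilon X]\le\ell_0\,\E X+c'bN^{-3},\qquad
\E X\le\ell_0\,\E[X/\Upsilon]+c'bN^{-3},
\]
where $c'$ depends only on $c$. If instead $\E[\Upsilon\mid X]\le c$, both
inequalities hold with $\ell_0=c$.
\end{lemma}

\begin{proof}
Take $p=1+\sqrt{\log N}$. For $c'$ large enough,
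$\E[\Upsilon\one_{\{\Upsilon>\ell_0\}}]\le\ell_0^{1-p}e^{cp^2}\le c'N^{-3}$. Splitting
according to whether $\Upsilon\le\ell_0$ gives both inequalities. The last assertion
follows by conditioning on $X$, together with Jensen's inequality
$\E[1/\Upsilon\mid X]\ge1/c$.
\end{proof}

\subsubsection{The Mean of the Signal}

Omitting time indices under the integral, define
\begin{equation}\label{eq_T}
\begin{aligned}
\T(f;g)={}&\E_0\int_{t_0}^Tw\Big\{\kappa|x|^2\,\nabla_uq^P(x,Kx)\cdot Gx
-(x^\top Ux)\,q^P(x,Kx)\Big\}\dd t\\
&+\E_0\big[w_T(x_T^\top U_Tx_T)\,x_T^\top(P_T-H)x_T\big].
\end{aligned}
\end{equation}
By \eqref{eq_ric}, $\T(f^*;g)=0$ for every $g$.

\begin{lemma}\label{lem_mean}
If $f$ is regular and $g$ is bounded by $2L$, then
$|\E Z(f;g)-\T(f;g)|\le ce^{\beta T}/N$.
\end{lemma}

\begin{proof}
By \eqref{eq_mom}, the martingale part of the integral in \eqref{eq_Z} has conditional
mean zero given $\mathcal I$, and the event $\Omega_0^c$ contributes at most
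$ce^{\beta T}/N$. The drift part is $\int e^{\beta t}F_t(x_t,\Xi_t)\dd t$. Here $F_t$ is a
$\g_t$-measurable function, homogeneous of degree $-d$ in $x$, which together with its
$x$-gradient is bounded by $c$ on the unit sphere. Hence
\[
|F_t(x,\Xi)-F_t(x',\Xi)|\le c\,|x-x'|\big(|x|^{-d-1}+|x'|^{-d-1}\big).
\]
Let $t'$ be the last grid point before $t$. Then $\E|x_t-x_{t'}|^2\le c/N^2$. By
\eqref{eq_mom} and the Cauchy--Schwarz inequality, replacing $x_t$ by $x_{t'}$ changes
$\E_0F_t$ by at most $c/N$.

The matrix $\Xi_t$ is independent of $(x_{t'},\g_T)$. We may therefore average over it,
using \eqref{eq_ker} with $p(\Xi)=q^P_t(x_{t'},\Xi x_{t'})$. This produces the
integrand of \eqref{eq_T} at $x_{t'}$. Changing $x_{t'}$ back to $x_t$ costs another
$c/N$.
\end{proof}

\subsubsection{An Energy Estimate}

For a process $V$ put $\nm V^2=\E\int_{t_0}^T\mu_t|V_t|^2\dd t$. Define $\|g\|_\mu$ and
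$\varepsilon_\mu(f)$ as in \eqref{eq_norm}, with the weight $\mu_t$ inserted in every
term and the integrals taken over $[t_0,T]$.

\begin{lemma}\label{lem_energy}
There are $\beta$ and $\kappa$, depending only on $(L,T,d,l,m)$, such that all regular
pairs $f,f'$ satisfy
\[
\T(f;f-f')\ge c^{-1}\|f-f'\|_\mu^2-c\,\varepsilon_\mu(f')^2 .
\]
\end{lemma}

\begin{proof}
Write $f=(P,K)$, $f'=(P',K')$, $g=f-f'=(U,G)$ and $\Gamma^j=\Lambda^j-\Lambda'^j$. Until
$\beta$ and $\kappa$ are chosen, constants do not depend on them. In \eqref{eq_q},
change first the critic and then the actor. This gives
\begin{equation}\label{eq_diff}
\begin{aligned}
q^P(x,Kx)-q^{P'}(x,K'x)&=x^\top\dot Ux+e_1,&
|e_1|&\le c|x|^2(|U|+|\Gamma|+|G|),\\
\nabla_uq^P(x,Kx)-\nabla_uq^{P'}(x,K'x)&=2\Rr^*Gx+e_2,&
|e_2|&\le c|x|(|U|+|\Gamma|+|P'-P^*|).
\end{aligned}
\end{equation}
In the second line we replaced $R+\sum_j(D^j)^\top P'D^j$ by $\Rr^*$ and used
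$|G|\le2L$.

The term $\dot U$ is not controlled by the size of $U$, so we integrate it by parts. Let
\[
X_t=x_tx_t^\top|x_t|^{-(d+4)/2},\qquad v_t=X_t\cdot U_t ,
\]
where the dot is the Frobenius product. The matrix $X_t$ is a smooth function of $x_t$,
homogeneous of degree $-d/2$. Thus $\dd X=X^0\dd t+\sum_jX^j\dd W^j$, with $X$ and all the
$X^j$ bounded by $c|x|^{-d/2}$. The product rule gives
\[
\dd v=(X\cdot\dot U+e_3)\dd t+\dd\mathcal N,\qquad
|e_3|\le c|x|^{-d/2}(|U|+|\Gamma|).
\]
The square-integrable martingale $\mathcal N$ is the sum of
$\sum_j\int(X\cdot\Gamma^j+X^j\cdot U)\dd W^j$ and a martingale orthogonal to $W$.
Consequently
\[
\dd\langle\mathcal N\rangle\ge\Big(\frac12\Sj(X\cdot\Gamma^j)^2-c|x|^{-d}|U|^2\Big)\dd t .
\]
Since $\Omega_0\in\g_{t_0}$, It\^o's formula for $e^{\beta t}v_t^2$ yields
\[
\E_0\big[e^{\beta T}v_T^2\big]\ge
\E_0\int_{t_0}^Te^{\beta t}\Big\{\big(\beta v^2+2v(X\cdot\dot U+e_3)\big)\dd t
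+\dd\langle\mathcal N\rangle\Big\}.
\]
Rearranging and using $|v|\le|x|^{-d/2}|U|$, we obtain
\begin{equation}\label{eq_ibp}
\begin{aligned}
\E_0\Big[e^{\beta T}v_T^2-\int_{t_0}^Te^{\beta t}v\,(X\cdot\dot U)\dd t\Big]
\ge{}&\frac12\E_0\big[e^{\beta T}v_T^2\big]
+\E_0\int_{t_0}^Te^{\beta t}\Big\{\frac\beta2v^2+\frac14\Sj(X\cdot\Gamma^j)^2\Big\}\dd t\\
&-c\,\E_0\int_{t_0}^Te^{\beta t}|x|^{-d}|U|(|U|+|\Gamma|)\dd t .
\end{aligned}
\end{equation}

Insert \eqref{eq_diff} into $\T(f;g)-\T(f';g)$. The terminal term and the term with
$\dot U$ together form the left side of \eqref{eq_ibp}. The term with $\Rr^*$ is at least
$2\kappa L^{-1}\E_0\int w|x|^2|Gx|^2\dd t$. We bound the positive terms from below by
Lemma~\ref{lem_jac} and \eqref{eq_sph}. We bound the error terms by Lemma~\ref{lem_jac}
and the Cauchy--Schwarz inequality. The result is
\[
\begin{aligned}
\T(f;g)-\T(f';g)\ge{}&c_0\Big(\E[\mu_T|U_T|^2]+\beta\nm U^2+\nm\Gamma^2+\kappa\nm G^2\Big)\\
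&-c_1\nm U\big(\nm U+\nm\Gamma+\nm G\big)
-c_1\kappa\nm G\big(\nm U+\nm\Gamma+\nm{P'-P^*}\big),
\end{aligned}
\]
with $c_0,c_1>0$ independent of $\beta$ and $\kappa$.

Choose $\kappa=\min\{1,c_0^2/(8c_1^2)\}$. Young's inequality gives
\[
\begin{aligned}
c_1\kappa\nm G\nm\Gamma&\le\tfrac18c_0\kappa\nm G^2+\tfrac14c_0\nm\Gamma^2,&
c_1\nm U\nm\Gamma&\le\tfrac14c_0\nm\Gamma^2+c\nm U^2,\\
2c_1\nm U\nm G&\le\tfrac18c_0\kappa\nm G^2+c\nm U^2,&
c_1\kappa\nm G\nm{P'-P^*}&\le\tfrac18c_0\kappa\nm G^2+c\nm{P'-P^*}^2 .
\end{aligned}
\]
Now choose $\beta$ so large that $\frac12c_0\beta\nm U^2$ absorbs all the negative
multiples of $\nm U^2$. Then
\begin{equation}\label{eq_mono}
\T(f;g)-\T(f';g)\ge c^{-1}\|g\|_\mu^2-c\,\varepsilon_\mu(f')^2 .
\end{equation}

Finally, apply \eqref{eq_diff} to the pairs $f'$ and $f^*$, keeping the direction $g$.
The upper bound in Lemma~\ref{lem_jac} gives
\[
|\T(f';g)|=|\T(f';g)-\T(f^*;g)|\le c\,\|g\|_\mu\,\varepsilon_\mu(f').
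\]
Combining this with \eqref{eq_mono} and Young's inequality proves the lemma.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm_mono}}

Fix $\beta$ and $\kappa$ as in Lemma~\ref{lem_energy}. By \eqref{eq_mom},
Lemma~\ref{lem_weight} applies to $\Upsilon=(\det\Phi_t)^{\pm1}$ and to
$\Upsilon=|x_t|^{-2d}$. In independent environments its last assertion applies, since the
variables $X$ used below are then $\mathcal I\vee\mathcal E_T$-measurable. As
$t_0+\p(\Omega_0^c)\le c/N$, we get
\[
\|f-f'\|^2\le c\ell_0\|f-f'\|_\mu^2+c/N,\qquad
\varepsilon_\mu(f')^2\le c\ell_0\,\varepsilon(f')^2+c/N .
\]
With Lemmas~\ref{lem_mean} and~\ref{lem_energy}, this proves (a) for $\ell=c\ell_0$.

The integrand in \eqref{eq_Z} is bounded by $c|x|^{-d-2}(|U|+|G|)$. The process $Y^P$ has
drift bounded by $c|x|^2$ and predictable quadratic variation bounded by $c|x|^4\dd t$.
Hence
\[
\E Z(f;g)^2\le c\,\E\Big[|x_T|^{-2d}|U_T|^2+\int_{t_0}^T|x_t|^{-2d}(|U_t|^2+|G_t|^2)\dd t\Big],
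\]
and Lemma~\ref{lem_weight} with $b=2L^2N^2$ gives (b).

For (c), let $\Phi^K$ be the fundamental matrix of the feedback $K$ from time $0$. By
\eqref{eq_gap} and the independence of $x_0$,
\[
J(K)-J^*\le c\,\E\int_0^T|K_t-K^*_t|^2\,|\Phi^K_t|^2\dd t .
\]
The columns of $\Phi^K$ satisfy the moment bound in \eqref{eq_mom}, unconditionally and,
in independent environments, given $\mathcal E_T$. Lemma~\ref{lem_weight} now gives (c).
\qed

\subsection{Regret Bounds}

Every fixed power of $\ell$ is $N^{o(1)}$, and is a constant in independent environments.

\begin{theorem}\label{thm_tour}
Let $\F$ be a finite class of candidates with approximation error $\varepsilon$.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg_tour} satisfies
\[
\Reg(N)\le c\ell^4\Big(\sqrt{N\log|\F|}+N\varepsilon^2\Big).
\]
\item[(b)] If $f^*\in\F$ and $\|f-f^*\|^2\ge\Delta>0$ for all other $f\in\F$, then the same
algorithm satisfies $\Reg(N)\le c\ell^7\log(N|\F|)/\Delta$.
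\end{itemize}
\end{theorem}

\begin{proof}
Let $\bar f\in\F$ attain $\varepsilon$, and put $\delta=\varepsilon^2+1/N$ and
$\gamma=1/(8\ell^3)$. Fix $f\in\F$, let $f_m=(f+\bar f)/2$, and set
$\psi=Z(f_m;f-\bar f)=2Z(f_m;f_m-\bar f)$. The pair $f_m$ is regular, so
Theorem~\ref{thm_mono} gives
\[
\E\psi\ge\frac{\|f-\bar f\|^2}{2\ell}-2\ell\delta,\qquad
\E\psi^2\le\ell\big(\|f-\bar f\|^2+\delta\big).
\]
By \eqref{eq_chi},
\begin{equation}\label{eq_exp}
\E\,e^{-\chi(\psi/(2\ell^2))}\le1-\frac{\E\psi}{2\ell^2}+\frac{\E\psi^2}{8\ell^4}
\le\exp\big(2\delta-\gamma\|f-\bar f\|^2\big).
\end{equation}
We may suppose that $\bar n$ independent exploratory episodes are defined, whether or not
the algorithm uses them all.

\emph{The choice after $\bar n$ episodes.} Let $\tilde f$ be the minimizer that the
algorithm would choose from $\Sc_{\bar n}$, and let
\[
V=\max_{f\in\F}\big\{\bar n\gamma\|f-\bar f\|^2-\Sc_{\bar n}(f,\bar f)\big\}.
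\]
By \eqref{eq_exp} and Jensen's inequality,
$\E V\le\log\E e^V\le\log|\F|+2\bar n\delta$. Minimality of $\tilde f$ and antisymmetry give
\[
\Sc_{\bar n}(\tilde f,\bar f)\le\max_f\Sc_{\bar n}(\bar f,f)
=\max_f\{-\Sc_{\bar n}(f,\bar f)\}\le V .
\]
Hence $\bar n\gamma\|\tilde f-\bar f\|^2\le2V$, and
\begin{equation}\label{eq_late}
\E\|\tilde f-\bar f\|^2\le\frac2\gamma\Big(\frac{\log|\F|}{\bar n}+2\delta\Big).
\end{equation}

\emph{The choice after an exit.} If $f$ triggers the exit, then $\hat f=f$. Suppose that
$\gamma\|f-\bar f\|^2\ge2\delta$. By \eqref{eq_exp}, $e^{-\Sc_n(f,\bar f)}$ is then a
supermartingale, so it reaches $N|\F|$ with probability at most $1/(N|\F|)$. It must reach
this level for $f$ to trigger the exit. A union bound over such $f$ gives
\begin{equation}\label{eq_early}
\E\big[\|\hat f-\bar f\|^2;\ \text{exit}\big]\le2\delta/\gamma+c/N .
\end{equation}

By Lemma~\ref{lem_start}, exploration costs at most $c\bar n$. By
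Theorem~\ref{thm_mono}(c), each later episode costs at most
$2\ell(\E\|\hat f-\bar f\|^2+\delta)$. Together with \eqref{eq_late} and \eqref{eq_early},
this proves (a).

For (b) we have $\bar f=f^*$ and $\delta=1/N$. Let
$n_1=\lceil2\log(N|\F|)/(\gamma\Delta)\rceil$. If $n_1\ge\bar n$, then (a) and the trivial
bound $cN$ give $\Reg(N)\le c\ell^4\bar n\le c\ell^4n_1$. If $n_1<\bar n$, then
\eqref{eq_exp} and Markov's inequality give, for $f\ne f^*$,
\[
\p\big(\Sc_{n_1}(f,f^*)<\log(N|\F|)\big)\le N|\F|\,e^{2-n_1\gamma\Delta}\le\frac{e^2}{N|\F|}.
\]
So the exit occurs by episode $n_1$ with probability at least $1-e^2/N$. By
\eqref{eq_early}, $\Reg(N)\le c(n_1+\ell^4)$. Since $\Delta\le c$, both cases give (b).
\end{proof}

\begin{remark}
Theorem~\ref{thm_tour} covers nonlinear approximators. Suppose that the candidates are
networks with $k$ bounded weights, and that $(P,\dot P,\Lambda,K)$ is Lipschitz in the
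weights. A grid of mesh $1/N$ has $\log|\F|=O(k\log N)$ and changes $\varepsilon$ by
$O(1/N)$. The environment itself may remain arbitrarily complex. For instance, if $P^*$ is
a multiple of the identity, adding any bounded skew-symmetric process to $A$ leaves $f^*$
unchanged.
\end{remark}

The tournament is expensive for large classes. For linear classes, strong monotonicity
makes plain stochastic approximation converge from any starting point.

\begin{theorem}\label{thm_sa}
Let $\varepsilon$ be the approximation error of $\{f_\theta:\theta\in\Theta\}$.
Algorithm~\ref{alg_sa} satisfies
\[
\Reg(N)\le c\ell^4\big(\sqrt{Nk}+N\varepsilon^2\big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Suppose that the coefficients are deterministic. In any dimension, Algorithm~\ref{alg_sa}
with polynomial features in $t$ achieves
\begin{itemize}
\item[(a)] $\Reg(N)\le c\sqrt{N\log N}$ if the coefficients are constant;
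\item[(b)] $\Reg(N)\le c_sN^{\frac{2s+1}{4s+1}}$ if their H\"older norms of a known order
$s>0$ are at most $L$.
\end{itemize}
\end{corollary}

The proofs are in Appendix~\ref{app_sa}. Theorem~\ref{thm_mono} gives a contraction for
the mean-squared error of $\theta^n$, and the corollary follows by balancing the number of
features against the approximation error.

\subsection{Lower Bounds}

Here an algorithm is any rule that chooses square-integrable controls as nonanticipative
functionals of all past observations and of independent randomization, and whose closed
loop is unique in law. Its exploration may depend on the data in any way.

\begin{theorem}\label{thm_low}
Let $d=l=1$, $m=2$, $T=1$, $x_0=1$, $Q=S=R=0$ and $H=1$. For all large $N$ the following
hold, with deterministic environments that satisfy Assumptions~\ref{as_reg}
and~\ref{as_init} for $L=2$.
\begin{itemize}
\item[(a)] For every integer $k$ with $1\le k\le N/\log N$ there is a class $\F$ of $2^k$
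candidates such that every algorithm has $\Reg(N)\ge c\sqrt{Nk/\log N}$ in some environment
with $f^*\in\F$.
\item[(b)] For fixed $s>0$, every algorithm has
$\Reg(N)\ge c_sN^{\frac{2s+1}{4s+1}}/\log N$ in some environment whose coefficients have
H\"older norms of order $s$ at most $2$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app_low}. We hide $k$ signs in the coefficient $B$. They can
be learned only with controls much larger than the optimal one, and such controls are
costly unless the state is small. Placing the signs in a short initial window keeps the
state away from zero.

\section{Conclusions}\label{sec_con}

For strongly regular indefinite LQ problems, a class that represents the optimal actor and
critic is enough for learning at the square-root rate. This holds in any dimension and for
random coefficients, without estimating a model or solving a Riccati equation. The reason
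is the strong monotonicity of the weighted signal \eqref{eq_Z}.

The results have limits. The hyperparameters depend on the bound $L$, the constants grow
rapidly with $L$, $T$ and the dimensions, and the state path is observed continuously. We do
not treat a singular $\Rr^*$, nor a fixed initial state in dimension $d\ge2$ with degenerate
control noise. Our lower bounds use time-varying coefficients, so they do not assert that
Corollary~\ref{cor}(a) is sharp. We also do not know whether the factor
$e^{c\sqrt{\log N}}$ is necessary when the coefficients depend on the Brownian motion.

\begin{appendices}

\section{Proof of Lemma \ref{lem_start}}\label{app_start}

The start-up has $\E\int_0^{t_0}|u|^2\dd t\le l$, and afterwards $|u|\le c|x|$. Hence
$\E\int_0^T(|x|^2+|u|^2)\dd t\le c$, and \eqref{eq_gap} gives the bound on the cost. In
case (a) the first assertion holds with $\Omega_0=\Omega$.

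In case (b), linearity gives $x_{t_0}=\Psi x_0+\sum_{i=1}^N\Psi_i\zeta_i$. Here $\Psi$ is
the uncontrolled fundamental matrix at time $t_0$. The $d\times l$ matrix $\Psi_i$ is the
response at time $t_0$ to the input $t_0^{-1/2}I$ on the $i$-th interval $I_i$. All these
matrices are $\g_{t_0}$-measurable. Given $\g_T$ and $x_0$, the state $x_{t_0}$ is therefore
Gaussian with mean $\Psi x_0$ and covariance $V=\sum_i\Psi_i\Psi_i^\top$.

Let $\Psi_i^0=t_0^{-1/2}\sum_j\int_{I_i}D^j\dd W^j$. The Burkholder--Davis--Gundy and
Gronwall inequalities bound $\Psi^0_i$, and the whole response path up to time $t_0$, by
$cN^{-1/2}$ in $L^4$. The difference $\Psi_i-\Psi^0_i$ consists of the terms of
\eqref{eq_dyn} with $A$, $B$ and $C^j$. It is thus bounded by $c(t_0/N)^{1/2}$ in $L^4$, and
\[
\Big\|V-\sum_i\Psi^0_i(\Psi_i^0)^\top\Big\|_{L^2}\le c\sqrt{t_0}.
\]
The matrices $\Psi^0_i(\Psi^0_i)^\top-t_0^{-1}\int_{I_i}\sum_jD^j(D^j)^\top\dd t$ are
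martingale differences, each bounded by $c/N$ in $L^2$. With
$\bar V=t_0^{-1}\int_0^{t_0}\sum_jD^j(D^j)^\top\dd t$, we conclude that
$\E|V-\bar V|^2\le c/N$. We also have $\E|\Psi-I|^2\le ct_0$.

Let $\Omega_0=\{|V-\bar V|\le1/(2L),\ |\Psi-I|\le1\}$. Chebyshev's inequality gives
$\p(\Omega_0^c)\le c/N$. On $\Omega_0$ we have $(2L)^{-1}I\preceq V\preceq cI$ and
$|\Psi x_0|\le2L$. If $\varphi$ is the corresponding Gaussian density, the direction has
$\varsigma$-density equal to a dimensional constant times
$\int_0^\infty\varphi(ze)z^{d-1}\dd z$ at the point $e$. This lies between $1/c$ and $c$.
Averaging over $x_0$ and over the sign preserves these bounds. \qed

\section{Proofs of Theorem \ref{thm_sa} and Corollary \ref{cor}}\label{app_sa}

\begin{proof}[Proof of Theorem \ref{thm_sa}]
Let $\delta=\varepsilon^2+1/N$, choose $\bar\theta\in\Theta$ with
$\varepsilon(f_{\bar\theta})^2\le\delta$, and put $e_n=\E|\theta^n-\bar\theta|^2$. Write
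$z^n=(Z_n(f_{\theta^n};g_i))_{i\le k}$. By linearity of the signal,
Theorem~\ref{thm_mono} and \eqref{eq_gram},
\[
\E\big[z^n\cdot(\theta^n-\bar\theta)\big]\ge\frac{e_n}{L\ell}-2\ell\delta,\qquad
\E|z^n|^2\le2kL\ell .
\]
The projection does not increase the distance to $\bar\theta$. Therefore
\[
e_{n+1}\le\Big(1-\frac2{n+1}\Big)e_n+\frac{4L\ell^2\delta}{n+1}+\frac{2kL^3\ell^3}{(n+1)^2}.
\]
We claim that $e_n\le2L\ell^2\delta+2kL^3\ell^3/n$ for $n\ge2$. For $n=2$ this is the
recursion at $n=1$, whose first coefficient vanishes. The induction step follows from
$\frac{n-1}{n(n+1)}+\frac1{(n+1)^2}\le\frac1{n+1}$.

By \eqref{eq_gram} and Theorem~\ref{thm_mono}(c), each episode after the exploration costs
at most $c\ell^4(\delta+k/\bar n)$. The exploration costs at most $c\bar n$, and the theorem
follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The environment is independent, so $\ell=c$. We apply Theorem~\ref{thm_sa} with $2L$ in
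place of $L$. As features take an orthonormal basis, for the norm \eqref{eq_norm}, of the
pairs of matrix polynomials of degree at most $\nu$ with symmetric first component. Then
$k\le c\nu$. Expansion in Legendre polynomials shows that the features are bounded by
$c\nu$. Let $\Theta$ be the set of coefficient vectors whose pairs are regular with constant
$2L$; it is compact and convex.

By \eqref{eq_q} and \eqref{eq_ric}, $\dot P^*$ and $K^*$ are rational functions of $P^*$ and
the coefficients, and the only matrix inverted is $\Rr^*\succeq L^{-1}I$. In case (b),
iterating this relation bounds the H\"older norms of order $s$ of $\dot P^*$ and $K^*$ by
$c_s$. Jackson's theorem \cite{DL} then gives polynomials of degree less than $\nu$ within
$c_s\nu^{-s}$ of them in the supremum norm.

In case (a), these rational functions are holomorphic and bounded on a complex ball of
radius $1/c$ around each $P^*_t$. By Cauchy's existence theorem for differential equations,
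$\dot P^*$ and $K^*$ extend to bounded holomorphic functions on a complex neighborhood of
$[0,T]$ of width $1/c$. Bernstein's theorem \cite{DL} then gives the error $ce^{-\nu/c}$.

In both cases, integrate the approximation of $\dot P^*$ backward from $H$ to get the
critic. For large $\nu$ the resulting pair corresponds to a point of $\Theta$, and
$\varepsilon$ is at most a constant times the error above. Take $\nu=\lceil c\log N\rceil$
in case (a) and $\nu=\lceil N^{1/(4s+1)}\rceil$ in case (b). For large $N$ all hypotheses of
Theorem~\ref{thm_sa} hold and it gives the stated bounds. For the remaining $N$ they follow
from $\Reg(N)\le cN$.
\end{proof}

\section{Proof of Theorem \ref{thm_low}}\label{app_low}

\emph{The environments.}
Fix a smooth $\phi:\R\to[0,1]$ supported in $(0,1)$, with $a=\int\phi^2>0$. Let
$\tau=c_0/\log N$, where $c_0$ is a small absolute constant. Divide $[0,\tau]$ into intervals
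$I_1,\dots,I_k$ of length $h=\tau/k$, and put $\phi_i(t)=\phi(t/h-i+1)$. Let $\eta$ satisfy
\begin{equation}\label{eq_eta}
0<\eta\le1,\qquad\eta^4Nh\le1/16 .
\end{equation}
For $\alpha\in\{-1,1\}^k$ consider
\[
\dd x=(A_tx+B_tu)\dd t+x\,\dd W^1+u\,\dd W^2,\qquad
B_t=\eta\sum_i\alpha_i\phi_i(t),\qquad A_t=\frac{B_t^2-1}2 .
\]
The coefficient $A$ does not depend on $\alpha$. For $P\equiv1$, \eqref{eq_q} gives
$q^P(x,u)=(u+Bx)^2$. Thus $f^*=(1,-B)$, and we let $\F$ consist of these $2^k$ pairs. By
\eqref{eq_gap}, the regret of an episode is $\E\int_0^1(u+Bx)^2\dd t$.

Define the normalized loss $\lambda_t=\min\{(u_t/x_t+B_t)^2,1\}$, with $\lambda_t=1$ if
$x_t=0$, and put
\[
\mathcal L_i(\alpha)=\E_\alpha\sum_{n=1}^N\int_{I_i}\lambda^n_t\dd t .
\]

\emph{A lower bound on the normalized loss.}
Let $\alpha^+$ and $\alpha^-$ differ only in coordinate $i$, with $\alpha^\pm_i=\pm1$. Their
drifts differ by $2\eta\phi_iu$. This change is produced by the bounded Girsanov kernel
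$2\eta\phi_iu\,(x,u)/(x^2+u^2)$, taken to be zero if $x=u=0$. Since
$u^2/(x^2+u^2)\le2\lambda+2\eta^2$, the laws of the observations satisfy
\[
\mathrm{KL}(\p_{\alpha^+}\|\p_{\alpha^-})\le
2\eta^2\,\E_{\alpha^+}\sum_n\int_{I_i}\frac{u^2}{x^2+u^2}\dd t
\le4\eta^2\big(\mathcal L_i(\alpha^+)+\eta^2Nh\big).
\]
Suppose that $\mathcal L_i(\alpha^+)\le\eta^2Nh$. Then the divergence is at most $1/2$ by
\eqref{eq_eta}, and Pinsker's inequality bounds the total variation distance by $1/2$. On
$I_i$ we have $\lambda\ge\eta^2\phi_i^2$ under $\alpha^+$ when $ux\ge0$, and under $\alpha^-$
when $ux<0$. The statistic $\sum_n\int\phi_i^2\one_{\{ux\ge0\}}\dd t$ takes values in
$[0,aNh]$, so its two expectations differ by at most $aNh/2$. Hence
\[
\mathcal L_i(\alpha^+)+\mathcal L_i(\alpha^-)\ge\tfrac12a\eta^2Nh .
\]
This also holds if $\mathcal L_i(\alpha^+)>\eta^2Nh$. Summing over $i$ and averaging over the
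signs, we find $\alpha$ with
\begin{equation}\label{eq_assouad}
\sum_i\mathcal L_i(\alpha)\ge\tfrac14a\eta^2N\tau .
\end{equation}

\emph{From normalized loss to regret.}
Consider an episode with regret $\varrho$, and let $x^*$ be the optimal state driven by the
same noise. The difference $x-x^*$ solves a linear equation with bounded coefficients, zero
initial value and input $u+Bx$. Hence $\E\sup_t|x_t-x_t^*|^2\le c\varrho$.

The process $\log x^*$ has drift $-1-B^2\ge-2$ and variance rate at most $2$. For small
$c_0$, the exponential martingale inequality gives
$\p(\inf_{t\le\tau}x^*_t<1/2)\le1/N$. Outside this event and the event
$\{\sup_t|x_t-x^*_t|>1/4\}$, we have $x\ge1/4$ and thus $\lambda\le16(u+Bx)^2$ on $[0,\tau]$.
Therefore $\E\int_0^\tau\lambda_t\dd t\le c\varrho+1/N$. Summing over the episodes and using
\eqref{eq_assouad}, we obtain
\begin{equation}\label{eq_lowfinal}
\Reg(N)\ge c^{-1}\eta^2N\tau-1 .
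\end{equation}

For (a), take $\eta^4=\min\{c_0,1/16\}\,k/(N\tau)$. Then \eqref{eq_eta} holds because
$k\le N/\log N$, and \eqref{eq_lowfinal} gives the claim for large $N$.

For (b), take $k=\lceil\tau N^{1/(4s+1)}\rceil$. For large $N$ this gives
$\frac12N^{-1/(4s+1)}\le h\le N^{-1/(4s+1)}$. Take $\eta=c_sh^s$ with $c_s$ small. Then
\eqref{eq_eta} holds, $A$ and $B$ have H\"older norms of order $s$ at most $2$, and
\eqref{eq_lowfinal} gives the claim. \qed

\end{appendices}

\end{document}
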